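# A Short Proof of the Second-order Retraction Theorem for Low-rank Matrices

Claude

*Autonomous unpublished manuscript*

**Abstract**

A gradient method that works with matrices of fixed rank must return to the rank constraint after every step. The LORETA algorithm of Shalit, Weinshall and Chechik does this with an explicit polynomial map, and their main theorem states that the map is a *second-order retraction*. Earlier proofs multiply out the map, cancel terms, and check that the surviving quadratic term is normal to the manifold. We give a proof that replaces both calculations by one observation: the map is a plain additive update of the two low-rank factors, applied to a tangent vector from which the error of that same update has been subtracted. Its quadratic term is therefore a matrix minus its own tangent projection, and is normal by definition. The only expansions needed are two products of binomials. The positive semidefinite version of the theorem and the rank-one update rule follow in a few lines.

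**Keywords:** low rank, Riemannian manifolds, retractions, defect correction

## 1. Introduction

Matrix models of low rank are attractive because they can be stored and applied through two thin factors. Training them is less convenient, since a gradient step usually raises the rank. Riemannian methods handle this with a *retraction*, a map that sends a tangent step to a point of the manifold. A retraction has *second order* if the curves it generates start with no tangential acceleration, as geodesics do.

Shalit et al. (2012) built their online algorithm LORETA on a retraction that needs no singular value decomposition. It has the form $V_1W^\dagger V_2$, where each $V_i$ is a sum of five terms, and their Theorem 3 asserts that it has second order. We know of two proofs, the original one and that of Vandereycken (2012). Both are elementary verifications: the product is expanded to second order, and the coefficients in $V_1$ and $V_2$ turn out to make every tangential quadratic term cancel.

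Here we prove the same theorem by identifying what the formula does. Let $F$ be the update that shares a step equally between the two factors of $W$ and adds each share to its factor. It misses its target by a quadratic error $Q$. We show that the LORETA retraction is exactly

$$R_W(\xi)=F\big(\xi-Q(\xi)\big).$$

The theorem then follows by substitution. The whole proof is in Appendix B. It relies only on the description of the tangent space, which we also prove, from the standard formula for the dimension of the manifold.

Section 2 fixes the definitions. Section 3 presents the tangent space, the factor update and the theorem, and Section 4 treats positive semidefinite (PSD) matrices. Section 5 compares the argument with earlier work, and Section 6 concludes. Proofs are collected in the appendices.

## 2. Retractions on Embedded Manifolds

We equip $\mathbb{R}^{n\times m}$ with the Frobenius inner product. For $1\le k<\min(n,m)$, let $\mathcal{M}=\mathcal{M}_k^{n,m}$ be the set of $n\times m$ matrices of rank $k$. This set is a smooth embedded submanifold of codimension $(n-k)(m-k)$ (Lee, 2003, Example 8.14). No other outside result is used for the main theorem.

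### 2.1 The Tangent Space

The tangent space $T_W\mathcal{M}$ consists of the velocities at $W$ of smooth curves in $\mathcal{M}$. It is a linear subspace of $\mathbb{R}^{n\times m}$ with the same dimension as $\mathcal{M}$. We write $P_W$ for the orthogonal projection onto it, and call $Z$ *normal* if $P_W(Z)=0$.

### 2.2 Second-order Retractions

We use the same conditions as Shalit et al. (2012); see also Absil et al. (2008).

**Definition 1** *Let $\Theta_W$ be a neighborhood of $0$ in $T_W\mathcal{M}$. A smooth map $R_W:\Theta_W\to\mathcal{M}$ is a second-order retraction if, for every $\xi\in T_W\mathcal{M}$, the curve $\gamma(\tau)=R_W(\tau\xi)$ satisfies:*

1. *Centering: $\gamma(0)=W$.*
2. *Local rigidity: $\dot\gamma(0)=\xi$.*
3. *Second order: $P_W(\ddot\gamma(0))=0$.*

The definition applies unchanged to any embedded manifold.

## 3. A Second-order Retraction on the Low-rank Manifold

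Section 3.1 states the theorem and the idea of its proof. Section 3.2, which the proof does not need, recovers the update for rank-one gradients.

Throughout, $W=AB^T$, where $A\in\mathbb{R}^{n\times k}$ and $B\in\mathbb{R}^{m\times k}$ have full column rank. Put $A^\dagger=(A^TA)^{-1}A^T$, $B^\dagger=(B^TB)^{-1}B^T$ and $W^\dagger=B^{\dagger T}A^\dagger$. The orthogonal projections onto the column spaces of $A$ and $B$ are $P_A=AA^\dagger$ and $P_B=BB^\dagger$. Since $A^\dagger A=B^\dagger B=I_k$,

$$WW^\dagger=P_A,\qquad W^\dagger W=P_B. \tag{1}$$

### 3.1 The General Case

Let $P_{A_\perp}=I_n-P_A$ and $P_{B_\perp}=I_m-P_B$. Every $Z\in\mathbb{R}^{n\times m}$ is the sum of its four *blocks*

$$Z^{AB}=P_AZP_B,\quad Z^{AB_\perp}=P_AZP_{B_\perp},\quad Z^{A_\perp B}=P_{A_\perp}ZP_B,\quad Z^{A_\perp B_\perp}=P_{A_\perp}ZP_{B_\perp}.$$

The following well-known lemma says that the first three form the tangent part.

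**Lemma 2** *For every $Z\in\mathbb{R}^{n\times m}$, we have $P_W(Z)=Z^{AB}+Z^{AB_\perp}+Z^{A_\perp B}$.*

**Proof** See Appendix A. ■

Shalit et al. (2012) write a tangent vector as $\xi=AMB^T+AN_1^TB_\perp^T+A_\perp N_2B^T$, where $A_\perp^TA=0$ and $B_\perp^TB=0$. Multiplying by the projections shows that these summands are our $\xi^{AB}$, $\xi^{AB_\perp}$ and $\xi^{A_\perp B}$, so the two notations agree.

We split $P_W$ into two halves, one for each factor:

$$H_1(Z)=\tfrac12Z^{AB}+Z^{A_\perp B},\qquad H_2(Z)=\tfrac12Z^{AB}+Z^{AB_\perp}. \tag{2}$$

The *factor update* $F$ and its *error* $Q$ are defined for all $Z\in\mathbb{R}^{n\times m}$ by

$$F(Z)=\big(W+H_1(Z)\big)W^\dagger\big(W+H_2(Z)\big),\qquad Q(Z)=H_1(Z)\,W^\dagger H_2(Z). \tag{3}$$

Inserting $W^\dagger=B^{\dagger T}A^\dagger$ shows that $F$ adds a linear function of $Z$ to each factor:

$$F(Z)=\big(A+H_1(Z)B^{\dagger T}\big)\big(B^T+A^\dagger H_2(Z)\big). \tag{4}$$

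For a tangent vector $\xi$, the update lands at $W+\xi+Q(\xi)$ rather than at $W+\xi$. The natural remedy is to request the step $\xi-Q(\xi)$ instead. This produces the map of Shalit et al. (2012, Theorem 3).

**Theorem 3** *For $W=AB^T\in\mathcal{M}$ and $\xi\in T_W\mathcal{M}$, define $R_W(\xi)=V_1W^\dagger V_2$, where*

$$
\begin{aligned}
V_1&=W+\tfrac12\xi^{AB}+\xi^{A_\perp B}-\tfrac18\xi^{AB}W^\dagger\xi^{AB}-\tfrac12\xi^{A_\perp B}W^\dagger\xi^{AB},\\
V_2&=W+\tfrac12\xi^{AB}+\xi^{AB_\perp}-\tfrac18\xi^{AB}W^\dagger\xi^{AB}-\tfrac12\xi^{AB}W^\dagger\xi^{AB_\perp}.
\end{aligned}
$$

*Then $R_W(\xi)=F(\xi-Q(\xi))$, and there is a neighborhood $\Theta_W$ of $0$ in $T_W\mathcal{M}$ on which $R_W$ is a second-order retraction to $\mathcal{M}$.*

**Proof** See Appendix B. ■

### 3.2 Rank-one Gradients

The identity in Theorem 3 also gives the update used in practice. Let $D_A=I_n-\frac12P_A$ and $D_B=I_m-\frac12P_B$, so that $H_1(Z)=D_AZP_B$ and $H_2(Z)=P_AZD_B$. For $\xi=P_W(\mathbf{p}\mathbf{q}^T)$ we have $H_i(\xi)=H_i(\mathbf{p}\mathbf{q}^T)$. Since $P_BW^\dagger P_A=W^\dagger$, it follows that

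$$Q(\xi)=s\,D_A\mathbf{p}\mathbf{q}^TD_B,\qquad s=\mathbf{q}^TW^\dagger\mathbf{p}.$$

Now take $Z=\xi-Q(\xi)$ in Equation (4), and use $P_AD_A=\frac12P_A$ and $D_BP_B=\frac12P_B$. We obtain $R_W(\xi)=Z_1Z_2^T$ with

$$Z_1=A+\big(D_A-\tfrac s2D_A^2\big)\mathbf{p}\,(B^\dagger\mathbf{q})^T,\qquad Z_2=B+\big(D_B-\tfrac s2D_B^2\big)\mathbf{q}\,(A^\dagger\mathbf{p})^T.$$

Here $D_A-\frac s2D_A^2=(1-\frac s2)I_n+(-\frac12+\frac38s)P_A$, and likewise for $B$. These are the factors computed by LORETA-1 (Shalit et al., 2012, Algorithm 4).

## 4. Low-rank Positive Semidefinite Matrices

The $n\times n$ PSD matrices of rank $k$ form an embedded manifold $\mathcal{S}_+(k,n)$ (Vandereycken et al., 2009). The corresponding retraction is due to Vandereycken and Vandewalle (2010, Proposition 5.10). It is a restriction of the map in Theorem 3, and needs no new expansion.

**Theorem 4** *Let $W=YY^T\in\mathcal{S}_+(k,n)$ with $Y\in\mathbb{R}^{n\times k}$, and form blocks with $A=B=Y$. For $\xi\in T_W\mathcal{S}_+(k,n)$, put $\xi^S=\xi^{AB}$, $\xi^P=\xi^{AB_\perp}+\xi^{A_\perp B}$ and*

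$$V=W+\tfrac12\xi^S+\xi^P-\tfrac18\xi^SW^\dagger\xi^S-\tfrac12\xi^PW^\dagger\xi^S.$$

*On a neighborhood of $0$, the map $\xi\mapsto VW^\dagger V^T$ is a second-order retraction to $\mathcal{S}_+(k,n)$.*

**Proof** See Appendix C. ■

Theorem 6 of Shalit et al. (2012) quotes this result with last factor $V$. Since $V$ need not be symmetric, that factor should be read as $V^T$.

## 5. Related Work

The retraction and its second-order property are due to Shalit et al. (2012), who extended the PSD construction of Vandereycken and Vandewalle (2010). Their proof reports the expansion of $V_1W^\dagger V_2$ to second order, leaving the cancellations to the reader. Checking it involves the thirteen products of degree at most two, out of twenty-five. Eight of these are quadratic, and seven of the eight cancel. A trace calculation then shows that the remaining one is orthogonal to every tangent vector.

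Vandereycken (2012, Proposition A.1) organizes the expansion in the coordinates of a singular value decomposition. He multiplies the two factors as block matrices and estimates each of the four resulting blocks. Later work, such as that of Luo et al. (2021), cites these two proofs for the result.

Another way to establish second order is to show that a map agrees, up to cubic terms, with the orthographic retraction, which has second order by the theory of Absil and Malick (2012). Absil and Oseledets (2015) and Séguin et al. (2024) use this method for retractions that come from low-rank integrators. Applied to $V_1W^\dagger V_2$, it would still require the second-order expansion of that product.

The proof in Appendix B never multiplies out $V_1W^\dagger V_2$. The coefficients of $V_1$ and $V_2$ are read once, to recognize the argument of $F$. The seven cancellations and the orthogonality check are replaced by the identity $P_W^2=P_W$. The proof uses no singular value decomposition and no auxiliary second-order retraction.

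The two ingredients are known separately. Additive updates of the factors are standard first-order retractions in quotient geometries (Mishra et al., 2012), and the operator $I-\frac12P_A$ behind the equal split occurs in such geometries for PSD matrices (Zheng et al., 2022). Subtracting a quadratic error from the argument of a map is the first step of series reversion, or of defect correction. Peng and Gao (2026, Section 5.4) use this device to raise retractions on Stiefel-type manifolds to second order, and a related construction appears in Boumal (2023, Exercise 5.46). Our contribution is the observation that the LORETA map is exactly such a corrected update, and the proof that results. We are not aware of an earlier statement of this identity.

## 6. Discussion

We proved the second-order property of the LORETA retraction by writing it as a factor update corrected once for its own error. This also accounts for its coefficients. The block $\xi^{AB}$ is shared equally between the factors, the product of the two shares contributes $\frac14$ to the error, and sharing that error equally gives $\frac18$.

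The equal split matters only for matching the published formula. Steps 1, 3 and 4 of Appendix B apply to any linear maps $H_1,H_2$ with $H_1+H_2=P_W$, $H_1(Z)P_B=H_1(Z)$ and $P_AH_2(Z)=H_2(Z)$. Every such pair therefore yields a polynomial second-order retraction $\xi\mapsto F(\xi-Q(\xi))$.

## Appendix A. Proof of Lemma 2

Choose orthonormal bases of $\mathbb{R}^n$ and $\mathbb{R}^m$ whose first $k$ vectors span the column spaces of $A$ and $B$. In these bases, the four blocks of $Z$ are those of an ordinary $2\times2$ partition. Hence $T=\{Z:Z^{A_\perp B_\perp}=0\}$ has codimension $(n-k)(m-k)$, and the orthogonal projection onto $T$ deletes the fourth block.

Let $Z\in T$. For small $\tau$ the curve

$$\big(I_n+\tau Z^{A_\perp B}W^\dagger\big)\,W\,\big(I_m+\tau W^\dagger Z\big)$$

lies in $\mathcal{M}$, because its outer factors are invertible. By Equation (1), its velocity at $0$ is $Z^{A_\perp B}+P_AZ=Z$. Thus $T\subseteq T_W\mathcal{M}$. The two spaces have the same dimension, so they are equal. ■

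## Appendix B. Proof of Theorem 3

We use the linear maps $H_1,H_2$ of Equation (2) and the maps $F,Q$ of Equation (3).

**Step 1: The error of the update.** By definition, $H_1(Z)P_B=H_1(Z)$ and $P_AH_2(Z)=H_2(Z)$. By Lemma 2, $H_1+H_2=P_W$. Multiplying out $F$ and using Equation (1) therefore gives, for every $Z$,

$$F(Z)=W+H_1(Z)+H_2(Z)+Q(Z)=W+P_W(Z)+Q(Z). \tag{5}$$

**Step 2: Recognizing the retraction.** Put $E=Q(\xi)=\big(\frac12\xi^{AB}+\xi^{A_\perp B}\big)W^\dagger\big(\frac12\xi^{AB}+\xi^{AB_\perp}\big)$. Each term of this product inherits its left projection from its first factor and its right projection from its last. The four terms are thus the four blocks of $E$:

$$E=\underbrace{\tfrac14\xi^{AB}W^\dagger\xi^{AB}}_{E^{AB}}+\underbrace{\tfrac12\xi^{AB}W^\dagger\xi^{AB_\perp}}_{E^{AB_\perp}}+\underbrace{\tfrac12\xi^{A_\perp B}W^\dagger\xi^{AB}}_{E^{A_\perp B}}+\underbrace{\xi^{A_\perp B}W^\dagger\xi^{AB_\perp}}_{E^{A_\perp B_\perp}}.$$

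The definitions of $V_1$ and $V_2$ now read $V_i=W+H_i(\xi)-H_i(E)$. Hence $R_W(\xi)=F(\xi-Q(\xi))$.

**Step 3: The three conditions.** The map $Q$ is a homogeneous quadratic polynomial, and $P_W(\xi)=\xi$. So Step 2, applied to $\tau\xi$, and Equation (5) give

$$
\begin{aligned}
\gamma(\tau)=F(\tau\xi-\tau^2E)&=W+\tau\xi-\tau^2P_W(E)+\tau^2Q(\xi-\tau E)\\
&=W+\tau\xi+\tau^2\big(E-P_W(E)\big)+O(\tau^3).
\end{aligned}
$$

As $\gamma$ is a polynomial, we read off $\gamma(0)=W$, $\dot\gamma(0)=\xi$ and $\ddot\gamma(0)=2(E-P_W(E))$. The last matrix is normal because $P_W^2=P_W$.

**Step 4: The rank.** The map $R_W$ is polynomial, hence smooth. Its values have rank at most $k$, since they contain the factor $W^\dagger$. Some $k\times k$ minor of $R_W(0)=W$ is nonzero, and by continuity it stays nonzero on a neighborhood $\Theta_W$ of $0$. Thus $R_W$ maps $\Theta_W$ into $\mathcal{M}$. ■

## Appendix C. Proof of Theorem 4

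A curve in $\mathcal{S}_+(k,n)$ is a curve of symmetric matrices in $\mathcal{M}_k^{n,n}$. Hence $T_W\mathcal{S}_+(k,n)\subseteq T_W\mathcal{M}_k^{n,n}$, and $\xi$ is symmetric. The matrix $W^\dagger=Y^{\dagger T}Y^\dagger$ is symmetric as well, so $V_2=V_1^T$ in Theorem 3.

Since $\xi^{AB_\perp}W^\dagger=0$, we have $V=V_1+\xi^{AB_\perp}$ and

$$VW^\dagger V^T=V_1W^\dagger V_1^T=R_W(\xi).$$

This matrix is PSD because $W^\dagger$ is. By Theorem 3 it has rank $k$ for small $\xi$, and centering and local rigidity hold. Finally, $\ddot\gamma(0)$ is orthogonal to $T_W\mathcal{M}_k^{n,n}$, and therefore to its subspace $T_W\mathcal{S}_+(k,n)$. ■
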